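# The Exact Range of the Intersection Property for Standardized Bernoulli Sums, with Application to Pearson's Statistic

Claude

*Autonomous unpublished manuscript*

**Abstract.** A statistic has the intersection property if its Gaussian approximation lies between the two adjacent values of the exact distribution function. Harremoës used this property to argue that mutual information is preferable to Pearson's statistic. We determine how far it extends to statistics of Pearson's type. For sums of independent Bernoulli variables, standardized by mean and variance, it holds at the value $z$ for all sums if and only if $|z|\le z_*$. The constant $z_*\in[1.820,1.822]$ comes from a difference of two Poisson variables. The half of the property that bounds the tail from above holds exactly up to $|z|=2$. This follows from a tail inequality whose continuity correction, $(z^2+2)/6$ for $z\ge 3/2$, is optimal. For a single $2\times2$ table, the signed Pearson statistic has the intersection property whenever $\chi^2\le3.31$, whatever the cell counts, and $3.31$ cannot be replaced by $3.47$. For the Mantel–Haenszel statistic of stratified tables the threshold is exactly $z_*^2$.

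## I. Range of a statistic

Consider a test of independence in a $2\times2$ table with total $N$, first row sum $r$ and first column sum $n$, where $0<n,r<N$. Given the margins, the upper left count $X$ is hypergeometric. The signed square root of Pearson's statistic is
$$\chi(x)=\frac{x-nr/N}{\left(nr(N-n)(N-r)/N^3\right)^{1/2}} .$$
Write $\phi$ and $\Phi$ for the standard Gaussian density and distribution function. An increasing statistic $T$ has the *intersection property* at $x$ if
$$\Pr(X<x)\le\Phi(T(x))\le\Pr(X\le x).\tag{1}$$

Harremoës [1] conjectured (1), with strict inequalities, for the signed log-likelihood of every $2\times2$ table. The corresponding statement is a theorem for Poisson distributions [2] and for binomial distributions [3], [4]; see also [5]. For Pearson's statistic, [1] displays a failure of the property and associates it with cells containing fewer than ten observations. Here we ask where Pearson's statistic does have the property. It turns out that no condition on the cells is needed when $\chi^2\le3.31$, and that no lower bound on the cells is sufficient when $\chi^2>4$.

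Some one-sided cases are classical. For the standardized count, Bohman [6] proved the left inequality of (1) for Poisson distributions. Slud [7] proved it for $bin(n,p)$ when $np\le x\le n(1-p)$, and when $p\le1/4$ and $np\le x\le n$. For general sums of Bernoulli variables, (1) at the mean is the median theorem of Jogdeo and Samuels [8], which is also used in [1]. Bounds of Berry–Esseen type [9], [10] control the size of the error but not its sign. Short [11] derived quantile bounds for binomial and Poisson distributions from the log-likelihood inequalities. To our knowledge, (1) for all standardized Bernoulli sums was previously known only at the mean.

We use Hoeffding's method of varying the success probabilities [12]. Baillon, Cominetti and Vaisman [13] applied it to the largest point probability of a Bernoulli sum, where a difference of Poisson variables is also extremal. The reduction to two binomials, and the combination of optimality conditions with the identity (11) below, both appear in their work. For Poisson distributions we count sign changes of a derivative, as in [3], [4].

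Section II states the main theorem, and Section III gives the Poisson inequalities that we need. Sections IV and V treat upper and lower tails. Section VI locates the threshold and completes the proof. Section VII returns to contingency tables, and a discussion follows. The longer calculations are in the appendix.

## II. Standardized Bernoulli sums

A *Bernoulli sum* is a finite sum $S$ of independent Bernoulli variables with arbitrary success probabilities $p_l=1-q_l$. Its mean is $\mu$ and its variance is $\sigma^2$. If $\sigma>0$ and $k$ is an integer, the *standardized value* of the pair $(S,k)$ is $z=(k-\mu)/\sigma$.

**Definition 1.** For $\alpha,\beta>0$ let $U\sim Po(\alpha)$ and $V\sim Po(\beta)$ be independent, and put
$$y=\frac{1+\alpha-\beta}{(\alpha+\beta)^{1/2}} .$$
The constant $z_*$ is the infimum of $y$ over all $(\alpha,\beta)$ such that $y>0$ and $\Pr(U<V)<\Phi(-y)$.

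**Theorem 2.** *We have $1.820\le z_*\le1.822$. For a real number $z$, the inequality*
$$\Phi(z)\le\Pr(S\le k)\tag{2}$$
*holds for all Bernoulli sums $S$ and integers $k$ with standardized value $z$ if and only if $-z_*\le z\le2$. Consequently,*
$$\Pr(S<k)\le\Phi(z)\le\Pr(S\le k)$$
*holds for all such pairs if and only if $|z|\le z_*$.*

The last statement follows from the preceding one by exchanging successes and failures.

Shifting $S$ and $k$ by the same integer changes nothing, so we may subtract Bernoulli variables as well as add them. The extremal distributions are found among the *extended sums*
$$S=i+X_1+\dots+X_j+U-V .\tag{3}$$
Here $i$ is an integer, $X_l$ is Bernoulli with $0<p_l<1$, $U\sim Po(\alpha)$ and $V\sim Po(\beta)$ with $\alpha,\beta\ge0$, and all terms are independent. The point probabilities of an extended sum are log-concave, and its support is an interval of integers. We use three further facts.

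**(F1)** By the Berry–Esseen theorem, the distribution function of a standardized Bernoulli sum differs from $\Phi$ by at most $1/\sigma$.

**(F2)** A sequence of binomial variables with bounded variances has a subsequence that, after integer shifts, converges in distribution and in its first two moments. The limit is binomial (possibly constant), Poisson, or minus a Poisson variable. Indeed, along a subsequence either $n$ is constant and $p$ converges, or $n\to\infty$ and one of $np$, $nq$ converges.

**(F3)** An extended pair $(S,k)$ with standardized value $z\le0$ is a limit in distribution of shifted Bernoulli sums with exactly the same standardized value. To see this, replace $U$ and $V$ by $bin(M,\alpha/M)$ and $bin(M,\beta/M)$. This preserves the mean and lowers the variance by $O(1/M)$. If $z<0$, subtracting a Bernoulli variable with a suitable success probability $O(1/M)$ restores $z$.

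## III. Inequalities for Poisson distributions

Let $\Gamma_a$ be Gamma distributed with integer shape $a\ge1$ and scale 1. For $U\sim Po(\lambda)$ we have $\Pr(U<a)=\Pr(\Gamma_a>\lambda)$. Choi [14] proved that
$$a-\tfrac13<\operatorname{median}(\Gamma_a)\le a-1+\ln2 .\tag{4}$$
The first lemma gives bounds of this kind for the other quantiles.

**Lemma 3.** *If $U\sim Po(\lambda)$ with $\lambda>0$, and $z\ge0$, then*
$$\Pr\Big(U\ge\lambda+z\lambda^{1/2}+\tfrac{z^2+2}{6}\Big)\le\Phi(-z),\qquad
\Pr\Big(U\le\lambda-z\lambda^{1/2}-\tfrac7{10}\Big)\le\Phi(-z).$$

**Lemma 4.** *Poisson distributions satisfy (2) for $-1.822\le z\le0$.*

Both lemmas are proved in the appendix.

## IV. Inequalities for upper tails

Put
$$\kappa(z)=\begin{cases}4/5,&0<z<3/2,\\ (z^2+2)/6,& z\ge3/2.\end{cases}$$
The expression $(z^2+2)/6$ is the classical Cornish–Fisher term for a Poisson variable, including the half-unit lattice correction. The next theorem shows that it gives an inequality for every Bernoulli sum.

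**Theorem 5.** *For every Bernoulli sum and every $z>0$,*
$$\Pr\big(S\ge\mu+z\sigma+\kappa(z)\big)\le\Phi(-z).$$
*For each $z\ge3/2$ the number $\kappa(z)$ cannot be decreased, even for binomial distributions.*

*Proof.* Fix $z$ and write $\kappa=\kappa(z)$. For an integer $a$, call $(S,a)$ feasible if
$$C=\mu+z\sigma+\kappa-a\le0 .$$
Let $T^*$ be the supremum of $T=\Pr(S\ge a)$ over feasible pairs, and suppose that $T^*>\Phi(-z)$.

*Reduction to binomials.* Fix $a$ and the number of terms. Among the feasible maximizers of $T$, choose one with as many $p_l\in\{0,1\}$ as possible. Suppose that $0<p_1<p_2<1$.

Then $e_1=p_1+p_2$ and $e_2=p_1p_2$ are local coordinates, and $T$ is affine in them. The two terms contribute $e_1$ to the mean and $e_1-e_1^2+2e_2$ to the variance. So feasibility locally reads $e_2\le Q(e_1)$, where $Q$ is a strictly convex quadratic. A nonconstant affine function has no local maximum on such a set. Hence $T$ is constant in $(e_1,e_2)$. We can then decrease $e_2$ until $p_1=0$ or $p_2=1$, contrary to our choice. Thus the maximizer is a shifted binomial.

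Take a sequence of feasible binomial pairs with $T\to T^*$. The variances are bounded by (F1), and then $a-\mu>0$ is bounded by Chebyshev's inequality. By (F2), $T^*$ is attained by a limit that satisfies $C\le0$. Since $\kappa\ge(z^2+2)/6$ and $\kappa>7/10$, Lemma 3 excludes both Poisson limits. A constant limit has $T=0$. So $T^*$ is attained by some $bin(n,p)$ with $0<p<1$ and $1\le a\le n$.

*Optimality conditions.* Put
$$c=\frac z{2\sigma},\qquad \gamma=1+c(1-2p),\qquad g=\binom{n-1}{a-1}p^{a-1}q^{n-a}.$$
We compare three perturbations.

| Perturbation | Derivative of $T$ | Derivative of $C$ |
|---|---|---|
| increase $p$ | $ng$ | $n\gamma$ |
| add a Bernoulli variable with small mean | $nqg/(n-a+1)$ | $1+c$ |
| subtract such a variable | $-npg/a$ | $-(1-c)$ |

The first row shows that $C=0$. Since $C$ is concave in $p$, it also shows that $\gamma>0$. We may therefore compensate either of the other perturbations by changing $p$, and maximality gives
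$$nq\gamma\le(1+c)(n-a+1),\qquad np\gamma\ge(1-c)a .$$
Substitute $a=np+z\sigma+\kappa$, $nq\gamma=(1+c)nq-z\sigma$ and $np\gamma=(1-c)np+z\sigma$. The result is
$$(1-c)\kappa\le z^2/2\le(1+c)(1-\kappa).$$
In particular $\kappa<1$, so $z<2$. For $w=(a-\mu)/\sigma=z+2c\kappa/z$ we obtain
$$w\ge\max\Big\{\frac{2\kappa}{z},\ \frac{z}{1-\kappa}-\frac{2\kappa}z\Big\}.$$

Cantelli's inequality gives $T^*\le1/(1+w^2)$. There are three cases.

- If $z\le0.8$, then $w\ge2$ and $T^*\le0.2<\Phi(-0.8)$.
- If $0.8\le z<1.5$, then $w\ge5z-2$, so $1+w^2\ge4w-3\ge20z-11$.
- If $1.5\le z<2$, then $w\ge6z/(4-z^2)-1\ge12z-14$. The last step follows from the tangent at $1.5$.

The function $(20z-11)\Phi(-z)$ is log-concave on $[0.8,1.5]$, and $(12z-14)^2\Phi(-z)$ is log-concave on $[1.5,2]$. Both exceed 1 at the endpoints, because $\Phi(-0.8)>0.21$, $\Phi(-1.5)>0.066$ and $\Phi(-2)>0.022$. Hence $T^*<\Phi(-z)$ in every case, a contradiction.

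*Sharpness.* Let $\kappa'<(z^2+2)/6$. For a large integer $a$ define $\lambda$ by $a=\lambda+z\lambda^{1/2}+\kappa'$. Then
$$(\lambda-a)a^{-1/2}=-z+(z^2/2-\kappa')a^{-1/2}+O(1/a).$$
The Edgeworth expansion [15, XVI.4] states that, uniformly in $x$,
$$\Pr(\Gamma_a\le a+xa^{1/2})=\Phi(x)+\tfrac13(1-x^2)\phi(x)a^{-1/2}+o(a^{-1/2}).$$
For $U\sim Po(\lambda)$ it follows that
$$\Pr(U\ge a)=\Phi(-z)+\Big(\frac{z^2+2}6-\kappa'\Big)\phi(z)a^{-1/2}+o(a^{-1/2}).\tag{5}$$
This exceeds $\Phi(-z)$ for all large $a$. Fix such an $a$, and choose $p_n$ with $np_n\to\lambda$ and $np_n+z(np_nq_n)^{1/2}+\kappa'=a$. Then $bin(n,p_n)$ is a counterexample for large $n$. ∎

**Corollary 6.** *Inequality (2) holds for all Bernoulli sums when $0\le z\le2$. For each $z>2$ it fails for some binomial distribution.*

*Proof.* For $0<z\le2$ use $\kappa(z)\le1$. For $z=0$ we have $k+1\ge\mu+z'\sigma+4/5$ for all small $z'>0$, and we let $z'\to0$. For $z>2$ take $\kappa'=1$ and $k=a-1$ in the sharpness argument. ∎

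## V. Inequalities for lower tails

Below the mean, the threshold is set by a distribution with small variance. Let $\Delta(y_0)$ be the infimum of
$$\delta=\Pr(S\le k)-\Phi(z)$$
over pairs with standardized value $z\in[-y_0,0]$. By (F3), it is the same for Bernoulli sums and for extended sums.

**Proposition 7.** *Let $1.82\le y_0\le1.822$ and suppose that $\Delta(y_0)<0$. Then the infimum is attained with $z=-y_0$, $k=-1$ and $S=U-V$, where $\alpha,\beta>0$. At this minimizer, $b=y_0/(2\sigma)$ satisfies*
$$0.65<b<1,\qquad\frac{\Pr(S=-1)}{\Pr(S=0)}=\frac{1-b}{1+b}.\tag{6}$$

The proof is in the appendix. First-order conditions force a Poisson term $U$. Second-order conditions then push $z$ to the endpoint and exclude every finite binomial term.

## VI. Numerical value of the threshold

Proposition 7 leaves a problem in one variable. The pair $(U-V,-1)$ has variance $\sigma^2$ and standardized value $-y$ when
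$$\alpha=\tfrac12(\sigma^2+y\sigma-1),\qquad\beta=\tfrac12(\sigma^2-y\sigma+1).$$
Let $f$ denote its point probabilities, and put
$$F=\Pr(U<V)=e^{-\sigma^2}\sum_{i\ge1}\frac{\beta^i}{i!}\sum_{l=0}^{i-1}\frac{\alpha^l}{l!}.$$
Then $\partial_\alpha F=-f(-1)$ and $\partial_\beta F=f(0)$. For $\sigma=1.11$ we get the following values, to five decimals. The terms with $i>4$ contribute less than $10^{-6}$.

| $y$ | $\alpha$ | $\beta$ | $F$ | $\Phi(-y)$ |
|---|---|---|---|---|
| 1.820 | 1.12615 | 0.10595 | 0.03455 | 0.03438 |
| 1.822 | 1.12726 | 0.10484 | 0.03415 | 0.03423 |

The second row gives $z_*\le1.822$.

**Lemma 8.** *We have $\Delta(1.82)\ge0$, and hence $z_*\ge1.82$.*

*Proof.* Otherwise consider the minimizer of Proposition 7. Put $t=\sigma-0.91$, so that $\beta=(t^2+0.1719)/2$. The conditions (6) become $0<t<0.49$ and $\psi(t)J(\alpha\beta)=1$, where
$$\psi(t)=\frac{(t^2+0.1719)(t+1.82)}{2t},\qquad J(x)=\frac{\sum_{i\ge0} x^i/(i!\,(i+1)!)}{\sum_{i\ge0} x^i/(i!)^2}.$$
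The function $J$ is decreasing, since it is the mean of $1/(i+1)$ under weights proportional to $x^i/(i!)^2$. The product $\alpha\beta$ increases with $t$, and at $t=0.2$ we have $0.944<J(\alpha\beta)<0.945$.

The function $\psi$ is convex, with $1.070<\psi(0.2)<1.071$, $\psi(0.21)=1.044$ and $\psi(0.49)<1$. Thus $\psi J>1$ on $(0,0.2]$ and $\psi J<1$ on $[0.21,0.49]$. The minimizer therefore has $0.2<t<0.21$. On this interval
$$\frac{dF}{dt}=t f(0)(1-\psi J)>-0.003 .$$
The first row of the table is the point $t=0.2$. So $F>0.0345>\Phi(-1.82)$ at the minimizer, a contradiction. ∎

*Proof of Theorem 2.* Corollary 6 covers $z\ge0$. If $\Delta(z_*)<0$, Proposition 7 gives a violation by $(U-V,-1)$ with $y=z_*$. Increasing $\beta$ slightly gives one with $y<z_*$, contrary to Definition 1. So (2) holds on $[-z_*,0]$.

It remains to find a violation at $z=-y$ for every $y>z_*$. By (F3), extended sums suffice.

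- For $z_*<y\le1.822$ we have $\Delta(y)<0$, and Proposition 7 supplies the violation.
- For $1.822\le y\le2$ use $U-V$ with $\sigma=1.11$. Here $\beta>0$, and the violation in the table persists because
$$\frac{d\delta}{dy}=\phi(y)-\frac\sigma2\big(f(-1)+f(0)\big)<0.08-0.555\,e^{-1.2321}<0 .$$
- For $y\ge1.861$ use $Po(y^2)$ and $k=0$. We have
$$e^{-y^2}<\Phi(-y),\qquad y\ge1.861 .\tag{7}$$
At $1.861$ the two sides are $0.03133$ and $0.03137$. The function $y^2+\ln\Phi(-y)$ increases for $y\ge1$, because $\phi(y)/\Phi(-y)<y+1/y$. ∎

The median theorem now extends to all levels between $0.0344$ and $0.9656$.

**Corollary 9.** *For every Bernoulli sum and every $|z|\le z_*$,*
$$\Pr\big(S<\lfloor\mu+z\sigma\rfloor\big)\le\Phi(z)\le\Pr\big(S\le\lceil\mu+z\sigma\rceil\big).$$

*Proof.* We may assume $\sigma>0$. The integer $\lceil\mu+z\sigma\rceil$ has standardized value $z'\ge z$. If $z'\le2$, apply Theorem 2. Otherwise apply Theorem 5 at the value 2. The left inequality follows by symmetry. ∎

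## VII. Contingency tables

Hypergeometric distributions are distributions of Bernoulli sums [16]. Consider independent $2\times2$ tables with fixed margins, and let $S$ be the sum of their upper left counts. The signed Mantel–Haenszel statistic, without continuity correction, is $(S-\mu)/\sigma$. For a single table, $\chi$ differs from it by the factor $(N/(N-1))^{1/2}$.

**Theorem 10.**

1. *For any number of tables, the signed Mantel–Haenszel statistic has the intersection property when its absolute value is at most $z_*$. The constant cannot be increased, even for two tables.*
2. *For every single $2\times2$ table, $\chi$ has the intersection property when $|\chi(x)|\le z_*$. Moreover, $\Pr(X>x)\le\Phi(-\chi(x))$ when $0\le\chi(x)\le2-\frac12N^{-1/2}$.*
3. *Every nonempty open subinterval of $(1.861,\infty)$ contains the value $|\chi(x)|$ of a table for which the intersection property fails. If the interval lies in $(2,\infty)$, all four counts can be taken arbitrarily large.*

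*Proof.* If $n,r\to\infty$ and $nr/N\to\lambda>0$, then $X$ converges to $Po(\lambda)$ together with its mean and variance. Exchanging the columns gives a shift of $-Po(\lambda)$. So two tables approximate $U-V$, and part 1 follows from Theorem 2 and Definition 1. In the same way, part 3 follows from (7), and from (5) with $\kappa'=1$.

For part 2 it suffices, by exchanging columns, to prove $\Phi(\chi)\le\Pr(X\le x)$. If $-z_*\le\chi\le0$, the standardized value lies in $[\chi,0]$ and Theorem 2 applies.

Let $\chi>0$. Put $\sigma_0=\sigma(1-1/N)^{1/2}\le N^{1/2}/4$ and $\varepsilon=\sigma-\sigma_0$. Then $x+1=\mu+\chi\sigma+1-\chi\varepsilon$. By Theorem 5 it is enough that
$$\chi\varepsilon\le1-\kappa(\chi).\tag{8}$$
The function $N\big((1-1/N)^{-1/2}-1\big)$ is decreasing, so $\varepsilon\le0.144N^{-1/2}<0.059$ for $N\ge6$.

- If $\chi\le1.822$, then $\chi\varepsilon<0.11<1-\kappa(\chi)$.
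- If $1.822\le\chi\le2-\frac12N^{-1/2}$, then $(1-\kappa(\chi))/\chi\ge(2-\chi)/3\ge\frac16N^{-1/2}>\varepsilon$.

Finally let $N\le5$. We may assume $\Pr(X>x)>0$, so both off-diagonal counts are positive. Since $\chi>0$, they both equal 1 and the diagonal counts are 1 and 2. Then $\chi<1$ and $\chi\varepsilon<0.03$, so (8) holds again. ∎

## VIII. Discussion

The $\chi^2$ critical value $2.71$ of a 10% test lies inside the range of the intersection property. The value $3.84$ of a 5% test lies outside it. It is still below 4, so there the Gaussian tail of a standardized Bernoulli sum remains an upper bound on the probability of a strictly more extreme count in the same direction. Above 4 even this can fail, and large cell counts do not prevent the failure.

Two constants are not determined here. For a single table we have shown only that the threshold for $\chi^2$ lies between $z_*^2>3.31$ and $1.861^2<3.47$. For $z<3/2$ we do not claim that the correction $4/5$ in Theorem 5 is optimal.

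## References

[1] P. Harremoës, "Mutual information of contingency tables and related inequalities," *Proc. IEEE ISIT*, 2014. arXiv:1402.0092.

[2] P. Harremoës and G. Tusnády, "Information divergence is more $\chi^2$-distributed than the $\chi^2$-statistics," *Proc. IEEE ISIT*, 2012. arXiv:1202.1125.

[3] D. Alfers and H. Dinges, "A normal approximation for Beta and Gamma tail probabilities," *Z. Wahrsch. Verw. Gebiete*, vol. 65, pp. 399–420, 1984.

[4] A. M. Zubkov and A. A. Serov, "A full proof of universal inequalities for the distribution function of the binomial law," arXiv:1207.3838.

[5] P. Harremoës, "Bounds on tail probabilities for negative binomial distributions," *Kybernetika*, vol. 52, no. 6, 2016.

[6] H. Bohman, "Two inequalities for Poisson distributions," *Skand. Aktuarietidskr.*, vol. 46, pp. 47–52, 1963.

[7] E. V. Slud, "Distribution inequalities for the binomial law," *Ann. Probab.*, vol. 5, pp. 404–412, 1977.

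[8] K. Jogdeo and S. M. Samuels, "Monotone convergence of binomial probabilities and a generalization of Ramanujan's equation," *Ann. Math. Statist.*, vol. 39, pp. 1191–1195, 1968.

[9] L. Mattner and J. Schulz, "On normal approximations to symmetric hypergeometric laws," *Trans. Amer. Math. Soc.*, vol. 370, pp. 727–748, 2018.

[10] W. Tang and F. Tang, "The Poisson binomial distribution – old & new," arXiv:1908.10024.

[11] M. Short, "Improved inequalities for the Poisson and binomial distribution and upper tail quantile functions," *ISRN Probability and Statistics*, 2013.

[12] W. Hoeffding, "On the distribution of the number of successes in independent trials," *Ann. Math. Statist.*, vol. 27, pp. 713–721, 1956.

[13] J.-B. Baillon, R. Cominetti and J. Vaisman, "A sharp uniform bound for the distribution of sums of Bernoulli trials," arXiv:0806.2350.

[14] K. P. Choi, "On the medians of gamma distributions and an equation of Ramanujan," *Proc. Amer. Math. Soc.*, vol. 121, pp. 245–251, 1994.

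[15] W. Feller, *An Introduction to Probability Theory and Its Applications*, vol. II, 2nd ed., Wiley, 1971.

[16] V. A. Vatutin and V. G. Mikhailov, "Limit theorems for the number of empty cells in an equiprobable scheme for group allocation of particles," *Theory Probab. Appl.*, vol. 27, pp. 734–743, 1982.

## Appendix

### Proof of Lemma 3

Fix an integer $a\ge1$ and $\theta\in\{1/3,\,3/10\}$. For $s=\lambda^{1/2}$ put
$$K=6(a-\theta),\qquad W=(K+3s^2)^{1/2},\qquad \zeta=W-3s .$$
Thus $\zeta$ is the larger root of
$$s^2+\zeta s+\zeta^2/6+\theta=a.\tag{9}$$
We have $\zeta'=-3(W-s)/W<0$ and $\zeta''=3K/W^3$. Also, $\zeta$ vanishes at $s_0=(a-\theta)^{1/2}$ and tends to $-\infty$.

Let $\delta(s)=\Pr(\Gamma_a>s^2)-\Phi(\zeta)$. Then $\delta'$ has the sign of $1-R$, where
$$R=\frac{2s^{2a-1}e^{-s^2}}{(a-1)!\,\phi(\zeta)\,|\zeta'|}.$$
With $x=s/W\in(0,3^{-1/2})$, equation (9) gives
$$s(\ln R)'=2a-1-2s^2+s\zeta\zeta'-\frac{s\zeta''}{\zeta'}
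=2\theta-1+\frac{\zeta^3}{3W}+\frac{x(1-3x^2)}{1-x}.\tag{10}$$

*First inequality.* Let $\theta=1/3$ and $0<s<s_0$. Put $t=\zeta/s$, so that $x=1/(t+3)$ and $\zeta^2=Kt^2/(t^2+6t+6)$. The right side of (10) equals
$$\frac{\zeta}{3W}\Big(\zeta^2-1+\frac3{(t+2)(t+3)}\Big).$$
It therefore has the sign of
$$K-\Big(1+\frac2t+\frac1{t+3}\Big)\Big(1+\frac3{2t}+\frac3{2(t+2)}\Big).$$
As $s$ increases, $t$ decreases from $\infty$ to 0. So $R$ first increases and then decreases.

At $s_0$ we have $\zeta'=-2$. Stirling's inequality and the bound $\ln\frac{3a}{3a-1}\le\frac12\big(\frac1{3a}+\frac1{3a-1}\big)$ give
$$\ln R(s_0)\ge\frac13-\Big(a-\frac12\Big)\ln\frac{3a}{3a-1}-\frac1{12a}>0 .$$
Hence $\delta$ first increases and then decreases on $(0,s_0]$. It is positive at 0, and positive at $s_0$ by (4). So it is positive throughout.

If $a\ge\lambda+z\lambda^{1/2}+(z^2+2)/6$, then $\zeta\ge z\ge0$ by (9). It follows that $\Pr(U\ge a)\le\Phi(-\zeta)\le\Phi(-z)$.

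*Second inequality.* Let $\theta=3/10$ and $s\ge s_0$, so that $\zeta\le0$. The polynomial $15x^3-7x+2$ is positive for $x>0$, since its minimum there is $2-\frac{14}3(7/45)^{1/2}>0$. Thus the last term of (10) is less than $2/5$, and $R$ is decreasing. So $\delta'$ can change sign only from negative to positive.

We have $\delta(s_0)\le0$ by (4), and $\delta(\infty)=0$. Therefore $\delta\le0$ on $[s_0,\infty)$. If $a-1\le\lambda-z\lambda^{1/2}-7/10$, then $\zeta\le-z$ by (9). Hence $\Pr(U\le a-1)\le\Phi(\zeta)\le\Phi(-z)$. ∎

### Proof of Lemma 4

Here $z>-2$ forces $k\ge0$. Fix $k$, and for $\lambda>k$ put
$$y=(\lambda-k)\lambda^{-1/2},\qquad \delta(\lambda)=\Pr(\Gamma_{k+1}>\lambda)-\Phi(-y).$$
Then $\delta'=\phi(y)y'(1-R)$, where $R=\lambda^ke^{-\lambda}/(k!\,\phi(y)y')$. We find
$$\lambda(\ln R)'=\frac32-\frac{y^2}2-\frac{\lambda}{\lambda+k},$$
which decreases to $-\infty$. So $\delta$ increases, then decreases, and finally increases to its limit 0, where the first two phases may be empty. It is negative throughout the last phase. It is positive as $\lambda\downarrow k$, by (4). It therefore suffices to show that $\delta>0$ at $y=1.822$.

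Let $k\ge1$ and write $\lambda=ke^{2\eta}$, so that $t=\sinh\eta=y/(2k^{1/2})$. Stirling's inequality gives
$$\ln R\ge-\frac1{12k}+2\eta-\ln\cosh\eta-k(\sinh2\eta-2\eta).$$
For $t\ge0$ we have $\eta\ge t-t^3/6$, $\ln\cosh\eta\le t^2/2$ and $\sinh2\eta-2\eta\le4t^3/3$. Hence
$$R-1\ge\ln R\ge\frac{y-y^3/6}{k^{1/2}}-\frac{2+3y^2}{24k}-\frac{y^3}{24k^{3/2}}.$$
Regarding $R$ as a function of $y$, we have $\delta=\int_y^\infty(R-1)\phi$. Integration yields
$$\frac{24k^{1/2}\delta}{\phi(y)}\ge4(4-y^2)-\frac{3y+5\Phi(-y)/\phi(y)}{k^{1/2}}-\frac{y^2+2}k .$$
At $y=1.822$ the right side exceeds $2.72-7.73k^{-1/2}-5.32k^{-1}$, which is positive for $k\ge12$.

For $k\le11$ we evaluate $e^{-\lambda}\sum_{i\le k}\lambda^i/i!$ at $\lambda^{1/2}=0.911+(k+0.911^2)^{1/2}$. The values, multiplied by $10^4$ and rounded down, are as follows.

| $k$ | 0 | 1 | 2 | 3 | 4 | 5 | 6 | 7 | 8 | 9 | 10 | 11 |
|---|---|---|---|---|---|---|---|---|---|---|---|---|
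| value | 361 | 364 | 364 | 363 | 362 | 362 | 361 | 360 | 360 | 359 | 359 | 358 |

All of them exceed $10^4\,\Phi(-1.822)$, which is less than 343. ∎

### Proof of Proposition 7

**Step 1: a minimizer exists.** Fix $k$, the number of Bernoulli terms, the mean and the variance. Among the minimizers of $F=\Pr(S\le k)$, choose one that maximizes $\sum p_l^3$.

Suppose that three of the $p_l$ are distinct and lie in $(0,1)$. Their elementary symmetric functions $e_1,e_2,e_3$ are then local coordinates, and changing $e_3$ preserves the mean and variance. The probability $F$ is affine in $e_3$, hence constant by minimality. But $\sum p_l^3$ increases with $e_3$, a contradiction. So $\Delta(y_0)$ is approached by shifted sums of two binomials.

Along such a sequence $\sigma$ is bounded by (F1), and so is $|k-\mu|\le y_0\sigma$. Also $\sigma$ stays away from 0, because $\sigma\to0$ would give $\Pr(S=k)\to1$. By (F2), the infimum is attained by a shifted sum of two variables, each binomial, Poisson or minus Poisson. Write this minimizer in the form (3).

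Its standardized value $-y$ is nonzero, by Corollary 6 and (F3). Put
$$v=\sigma^2,\qquad b=\frac y{2\sigma},\qquad u=\frac{y^2}2=2b^2v,$$
so that $\mu-k=2bv$. Let $f$ and $g_l$ be the point probabilities of $S$ and $S-X_l$, and write $\nabla f(x)=f(x)-f(x-1)$.

If $S\ge k+1$ almost surely, then $\mu-k\ge1+v\ge2\sigma$, contrary to $y<2$. Since also $k<\mu$, we have $f(k)>0$.

**Step 2: first-order conditions.** With $y$ held fixed, our pair locally minimizes $F$ subject to $C=\mu-y\sigma-k\le0$. The derivatives are as follows.

| Parameter | Derivative of $F$ | Derivative of $C$ |
|---|---|---|
| $\alpha$ | $-f(k)$ | $1-b$ |
| $\beta$ | $f(k+1)$ | $-(1+b)$ |
| $p_l$ | $-g_l(k)$ | $1-b+2bp_l$ |

Increasing $\beta$ is always allowed, and $\partial_\beta C<0$. So the Kuhn–Tucker conditions hold with a multiplier $L\ge0$. The condition for $\alpha$ is $f(k)\le L(1-b)$, which gives $L>0$ and $b<1$. From now on we divide all probabilities by $L$. The conditions become
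$$f(k)\le1-b,\qquad f(k+1)\ge1+b,\qquad g_l(k)=1-b+2bp_l .$$
The first is an equality if $\alpha>0$, and the second is an equality if $\beta>0$.

Computing $E[(\mu-S)\mathbf 1_{S=x}]$ term by term shows that every extended sum satisfies
$$(\mu-x)f(x)=\alpha\nabla f(x)+\beta\nabla f(x+1)+\sum_lp_lq_l\nabla g_l(x).\tag{11}$$
At the minimizer, $\nabla f(k+1)\ge2b$ and $\nabla g_l(k)=(g_l(k)-f(k))/p_l\ge2b$. If $\alpha=0$, then (11) at $x=k$ gives $f(k)\ge1$, a contradiction. So $\alpha>0$ and $f(k)=1-b$.

Lemma 4 excludes a pure Poisson distribution. After a shift, two cases remain.

- **Case A:** $S=U+bin(j,p)$ with $j\ge1$ and $0<p<1$. Write $g=g_1$ and $\gamma=g(k)=1-b+2bp$. Here $\nabla g(k)=2b$.
- **Case B:** $S=U-V$ with $\beta>0$. Here $f(k+1)=1+b$ and $\nabla f(k+1)=2b$.

In both cases (11) at $x=k$ gives
$$\nabla f(k)=2b-u/\alpha.\tag{12}$$

In Case A, (12) and $\nabla f(k)=q\nabla g(k)+p\nabla g(k-1)$ give $g(k-2)=\gamma-4b+u/(\alpha p)$. Log-concavity of $g$ at $k-1$ then says that $\gamma v\le2\alpha p$. Since $\alpha<v$, we get $\gamma<2p$, that is,
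$$p>1/2.\tag{13}$$
Moreover $k\ge0$, and
$$(k+1)f(k+1)=\alpha f(k)+jp\,g(k)=(1+b)\mu-2bv .$$
Using $f(k+1)\ge1+b$ and $k=\mu-2bv$, we obtain
$$u\ge1+b\qquad\text{(Case A)}.\tag{14}$$

In Case B, (12) gives $f(k-1)=1-3b+u/\alpha$. Log-concavity at $k$ gives $(1+b)v\le2\alpha$, that is,
$$\mu\ge bv\qquad\text{(Case B)}.\tag{15}$$

**Step 3: splitting a term.** Suppose that a perturbation changes $F$ by $A\epsilon^2+o(\epsilon^2)$ and $C$ by $B\epsilon^2+o(\epsilon^2)$. We can restore $C=0$ by adjusting $\alpha$, so minimality requires $A+B\ge0$.

In Case A with $j\ge2$, replace two success probabilities by $p\pm\epsilon$. Let $h$ denote the point probabilities with these two terms removed. Then $A=-\nabla h(k)$ and $B=2b$, so $\nabla h(k)\le2b$. Identity (11) for $S-X_1$ now gives $(2bv-p)\gamma\le2b(v-pq)$. For $j=1$ the same relation holds with equality. It simplifies to
$$u(2p-1)\le p\big(1+b(4p-3)\big)\qquad\text{(Case A)}.\tag{16}$$

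In Case B, replace $V$ by the sum of a $Po(\beta-\epsilon)$ variable and a Bernoulli variable with mean $\epsilon$. The generating function of $V$ is multiplied by $1-\epsilon^2(s-1)^2/2+O(\epsilon^3)$, and the variance drops by $\epsilon^2$. So $A=-\nabla f(k+2)/2$ and $B=b$. Hence $\nabla f(k+2)\le2b$. Identity (11) at $x=k+1$ gives $(2bv-1)(1+b)\le2bv$, that is,
$$u\le1+b\qquad\text{(Case B)}.\tag{17}$$

**Step 4: the minimizer has $y=y_0$.** We move along a curve on which the variance is constant. Primes denote derivatives at $\epsilon=0$.

In Case A, replace $p_1$ by $p+\epsilon$ and $\alpha$ by $\alpha+(2p-1)\epsilon+\epsilon^2$. We have
$$F_{\alpha\alpha}=\nabla f(k),\qquad F_{\alpha p_1}=\nabla g(k),\qquad F_{p_1p_1}=0 .$$
Thus $\mu'=2p$, $\mu''=2$ and $F'=-2p$, and (12) gives
$$F''=-2+8bp^2-(2p-1)^2u/\alpha .$$

In Case B, replace $(\alpha,\beta)$ by $(\alpha+\epsilon,\beta-\epsilon)$. Then $\mu'=2$, $\mu''=0$, $F'=-2$, and
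$$F''=\nabla f(k)+2\nabla f(k+1)+\nabla f(k+2)\le8b-u/\alpha .$$

In both cases $dF/d\mu=-1$ and $d^2F/d\mu^2<2b$, where Case A uses (13). At our point, the second derivative of $\Phi((k-\mu)/\sigma)$ in $\mu$ is $-2b$ times its first derivative. So if the first derivative of $\delta$ along the curve vanishes, its second derivative is negative. This rules out a minimum with $0<y<y_0$. Therefore $y=y_0$ and
$$1.65<u<1.66 .$$

**Step 5: Case A is impossible.** The direction $(d\alpha,dp_1)=(-\gamma,\,1-b)$ is tangent to $C=0$, and $dv=-2p$ along it. The Hessian of $F+C$ in this direction must be nonnegative. It equals
$$\Big(2b-\frac u\alpha\Big)\gamma^2-4b\gamma(1-b)+2b(1-b)^2+\frac{2bp^2}v
=\frac{2bp^2(2u+1)}v-\frac{u\gamma^2}\alpha .$$
Put $\rho=\gamma/p=(1-b)/p+2b$. Since $\alpha<v$, we obtain
$$\frac{\rho^2}{2b}<2+\frac1u<2.61 .\tag{18}$$

We now derive the opposite inequality. By (14), $b<2/3$. The left side of (16) minus its right side is concave in $p$, positive at $p=3/4$, and nonnegative at $p=1$ by (14). Hence $p<3/4$. Combining (13), (14) and (16) also gives $4bpq\le(1+b)q$, so $p\le(1+b)/(4b)$.

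For $b\le1/2$, the first bound on $p$ gives
$$\frac{\rho^2}{2b}\ge\frac{(4+2b)^2}{18b}\ge\frac{25}9 .$$
For $1/2\le b\le2/3$, the second gives
$$\frac{\rho^2}{2b}\ge\frac{2b(3-b)^2}{(1+b)^2}\ge\frac{196}{75}.$$
In each line the middle expression is decreasing on the stated interval. Both bounds exceed $2.61$, contradicting (18).

**Step 6: the value of $k$.** We are in Case B, and (17) gives $b\ge u-1>0.65$. From (15) and $\mu<v$,
$$-2<-\frac u{2b}=-bv\le k=\mu-2bv<(1-2b)v<0 .$$
So $k=-1$. The equalities $f(k)=1-b$ and $f(k+1)=1+b$ give (6). ∎
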